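\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pois}{\textnormal{Pois}}
\newcommand{\dtv}{d_{\textnormal{TV}}}
\newcommand{\Law}{\mathcal{L}}

\title{Short proofs of the INGARCH representation and geometric ergodicity
of GINARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized integer-valued ARMA (GINARMA) class of Bracher and Sobolov\'a
places INAR and INGARCH count time series in one framework. Their main result
is that the class contains compound Poisson INGARCH processes, and that its
subcritical members of order $(1,1)$ have a unique stationary law, inherit
finite moments, and are geometrically ergodic and $\beta$-mixing. We give a
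short, self-contained proof. The INGARCH representation takes one induction,
since the hidden state stays Poisson given the observations. Stationarity,
geometric ergodicity and mixing follow from monotonicity and one computation
of a mean. Finite moments follow from the law of large numbers. No theorem on
branching processes or Markov chains is used. The proofs cover all orders
$(p,q)$, need no finite variances, and give explicit constants.
\end{abstract}

\section{Introduction}

Count time series are commonly modelled by thinning past counts, as in INAR
models \cite{AlOsh}, or by a recursion for the conditional mean, as in INGARCH
models \cite{Ferland}. Bracher and Sobolov\'a \cite{BS} obtained both from one
mechanism, the GINARMA model. Their paper labels no statement as a theorem. We
take its main result to consist of the unification itself (Section 3.4 of
\cite{BS}) and the stability of the unified model (Propositions 1 and 2 of
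\cite{BS}). All three statements are proved here.

\begin{itemize}
\item \emph{Stationarity and moments.} In \cite{BS}, a Galton--Watson process
is embedded in the model and shown to be irreducible and aperiodic, after
which theorems from \cite{Heathcote,Lange} are applied. We use a monotone
limit and a linear inequality for $L^r$ norms.
\item \emph{Geometric ergodicity and mixing.} These rest in \cite{BS} on
further theorems of Pakes \cite{Pakes} and of Meitz and Saikkonen
\cite{Meitz}. We use the fact that two ordered counts differ with probability
at most the difference of their means.
\item \emph{The INGARCH representation.} In \cite{BS}, each count is
decomposed by the infection times of its members, and the INGARCH recursion is
recovered by rearranging multiple sums. We follow the conditional law of the
hidden state through a single time step.
\end{itemize}

Section \ref{sec:prelim} recalls the models and related work. Section
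\ref{sec:main} rewrites the GINARMA model as a first-order recursion and
states the results, and Section \ref{sec:discussion} discusses what has been
gained. Complete proofs are in Supplement \ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We write $\Law(Y)$ for the law of $Y$, $\|Y\|_r=(\Ex|Y|^r)^{1/r}$, and
$\dtv(P,Q)=\sup_A|P(A)-Q(A)|$. For variables on a common space,
$\dtv\{\Law(Y),\Law(Y')\}\le\Pr(Y\neq Y')$. Vectors are ordered componentwise.

\subsection{Compound Poisson INGARCH($p,q$) models}

Let $G$ be a cluster distribution on $\{1,2,\dots\}$ with mean
$\theta<\infty$, and let $\theta*N$ denote the sum of $N$ independent draws
from $G$. In a compound Poisson (CP) INGARCH($p,q$) process, the law of $X_t$
given $\mathcal F_{t-1}=\sigma(X_1,\dots,X_{t-1})$ is that of $\theta*N_t$,
where
\begin{equation}\label{eq:ingarch}
N_t\sim\Pois(\lambda_t/\theta),\qquad
\lambda_t=\nu+\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{j=1}^q\beta_j\lambda_{t-j}.
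\end{equation}
Here $\nu>0$, $\alpha_i,\beta_j\ge0$ and $\sum_i\alpha_i>0$. The values
$X_{1-p},\dots,X_0$ and $\lambda_{1-q},\dots,\lambda_0$ are fixed. Clusters of
size one give the Poisson INGARCH model.

We need two elementary facts \cite{Kingman}. Sums of independent Poisson
variables are Poisson. If a $\Pois(\eta)$ count is split multinomially with
probabilities $\pi_i$, the parts are independent $\Pois(\pi_i\eta)$ variables
(\emph{splitting}). By $\Pois(0)$ we mean the point mass at zero.

\subsection{GINARMA($p,q$) models}

Let $\kappa_1,\dots,\kappa_p,\beta_1,\dots,\beta_q\ge0$ satisfy
\[
\kappa:=\sum_i\kappa_i>0,\qquad b:=1-\sum_j\beta_j>0 .
\]
Set $m=\max(p,q)$ and pad all coefficient sequences with zeros to length $m$.
Terms with coefficient zero are read as zero.

\begin{definition}[\cite{BS}]\label{def:model}
The GINARMA($p,q$) process is given for $t\ge1$ by
\begin{align}
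X_t&=\theta*(b\circ E_t+\varepsilon_t),\label{eq:X}\\
E_t&=\sum_{j=1}^m(\beta_j\circ E_{t-j}+\kappa_j\bullet X_{t-j}).\label{eq:E}
\end{align}
The randomness $U_t$ used at time $t$ consists of a count $\varepsilon_t$ with
mean $\tau\in(0,\infty)$, called the import, and of three i.i.d.\ sequences:
\begin{itemize}
\item[(i)] $\textnormal{Mult}(1;\beta_1,\dots,\beta_m,b)$ vectors, the first
$E_t$ of which sum to $(\beta_1\circ E_t,\dots,\beta_m\circ E_t,b\circ E_t)$;
\item[(ii)] draws from $G$, the first $b\circ E_t+\varepsilon_t$ of which sum
to $X_t$;
\item[(iii)] offspring vectors in $\mathbb N_0^m$ with mean
$(\kappa_1,\dots,\kappa_m)$, the first $X_t$ of which sum to
$(\kappa_1\bullet X_t,\dots,\kappa_m\bullet X_t)$.
\end{itemize}
These four parts are independent, and the $U_t$, $t\in\mathbb Z$, are i.i.d.
\end{definition}

The components of an offspring vector may be dependent. In \cite{BS} it is
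also assumed that the variances are finite and that
$\Pr(\kappa_i\bullet1=1)>0$ whenever $\kappa_i>0$. We need neither. If $b=1$
and clusters have size one, the equations read
$X_t=\sum_i\kappa_i\bullet X_{t-i}+\varepsilon_t$, so generalized INAR($p$)
models belong to the class by definition.

\subsection{Related arguments}
\label{sec:related}

Thinning constructions of INGARCH processes go back to Ferland et al.\
\cite{Ferland}. For the link to INAR($\infty$) processes see
\cite{Kirchner,Lu}. Our induction is a discrete-time version, with feedback,
of a classical fact on infinite-server queues with Poisson input: the number
in service is Poisson and independent of past departures \cite{Eick}. Related
Poisson recursions serve as approximate filters for epidemic models
\cite{Whitehouse}.

The closest stability results concern multitype Galton--Watson processes with
immigration. Sz\H{u}cs \cite{Szucs} proves geometric ergodicity and moment
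criteria, using an analysis of the communication classes, an existence theorem
of Kaplan and general Markov chain theory. Kevei and Wiandt \cite{Kevei} give
a direct proof for the moments. They expand the stationary law as a series
over immigrant cohorts, show that the moments of its terms decay
geometrically, and remove an auxiliary norm condition by Gelfand's formula.
The use of the law of large numbers in Lemma \ref{lem:norm} is their idea.

The monotone construction of a stationary solution is due to Loynes
\cite{Loynes}. Aknouche and Francq \cite{AF} study count models through
ordered couplings, under which expected distances become differences of means.
Coupling proofs of $\beta$-mixing for first-order Poisson INGARCH and INAR
models appear in \cite{Neumann,Debaly}. Our comparison with an initially empty
process corresponds to the classical separation of the descendants of
immigrants from those of the initial population \cite{Mode}.

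\section{A first-order display of the GINARMA($p,q$) model}
\label{sec:main}

\subsection{Definition of the state}

For $t\ge0$, let $W_{t,j}$ be the part of $E_{t+j}$ generated by time $t$:
\begin{equation}\label{eq:W}
W_{t,j}=\sum_{i=j}^m(\beta_i\circ E_{t+j-i}+\kappa_i\bullet X_{t+j-i}),
\qquad j=1,\dots,m.
\end{equation}
With $W_{t,m+1}=0$, equation \eqref{eq:E} becomes
\begin{equation}\label{eq:rec}
E_t=W_{t-1,1},\qquad
W_{t,j}=W_{t-1,j+1}+\beta_j\circ E_t+\kappa_j\bullet X_t .
\end{equation}
By \eqref{eq:X} and \eqref{eq:rec}, both $W_t=(W_{t,1},\dots,W_{t,m})$ and
$Y_t=(X_t,E_t)$ are functions of $(W_{t-1},U_t)$. These functions are
\emph{nondecreasing in $W_{t-1}$}, because every operator in Definition
\ref{def:model} is a partial sum of nonnegative terms.

The initial values act only through $W_0$. By an \emph{initialization} we mean
any $\mathbb N_0^m$-valued $W_0$ independent of $(U_t)_{t\ge1}$. This includes
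the fixed, Poisson and stationary initial values used in \cite{BS}. A
superscript $w$ marks the process with $W_0=w$, and all versions use the same
$U_t$. We write $Y_{>n}=(Y_{n+1},Y_{n+2},\dots)$.

\subsection{Interpretation in epidemic terms}

In the language of \cite{BS}, $E_t$ counts exposed individuals, or clusters of
them, and $X_t$ counts infectives. For $p=q=1$ the state $W_t$ is just the
next exposed pool $E_{t+1}$, and the two main ideas are easy to see.

An epidemic started with $w$ exposed always contains the one started with
none. The expected surplus is multiplied by $\beta+(1-\beta)\kappa\theta$ at
each step. If this factor is below one, the surplus, being an integer, is soon
zero, and the two epidemics agree from then on.

If the exposed pool is Poisson, the numbers leaving and staying are
independent. Observing the infectives thus reveals nothing about those who
stay. Adding Poisson offspring gives a Poisson pool again, and the update of
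its mean is the INGARCH recursion.

\subsection{Stochastic properties}
\label{sec:properties}

Throughout this subsection assume $\kappa\theta<1$. The numbers
$\phi_j=\beta_j+b\theta\kappa_j$ then have sum $1-b(1-\kappa\theta)\in(0,1)$.
Hence exactly one $\xi\in(0,1)$ satisfies $\sum_j\phi_j\xi^{-j}=1$. Put
\[
V(w)=\sum_{j=1}^m\xi^{1-j}w_j,\qquad
v=\frac{\theta\tau}{1-\xi}\sum_{j=1}^m\xi^{1-j}\kappa_j .
\]
The function $V$ is the reproductive value familiar from demography. For
$p=q=1$ we have $V(w)=w$ and $\xi=\beta+(1-\beta)\kappa\theta$.

\begin{lemma}\label{lem:key}
For all $w\in\mathbb N_0^m$ and $n\ge0$,
\begin{equation}\label{eq:mean}
\Ex V(W_n^w)=\xi^nV(w)+(1-\xi^n)v.
\end{equation}
Consequently, under every initialization,
\begin{equation}\label{eq:couple}
\Pr(Y_{>n}\ne Y^0_{>n})\le\Ex\min\{1,\xi^nV(W_0)\}.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:stat}
The model has a strictly stationary version
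$\{Y^*_t=(X^*_t,E^*_t),\,t\in\mathbb Z\}$. Under every initialization,
$\Law(Y_{>n})$ converges to $\Law(Y^*_{>0})$ in total variation, so the
stationary law is unique. If the import, cluster and offspring distributions
have finite moments of order $r\ge1$, then so do $X^*_t$ and $E^*_t$.
\end{proposition}

The $\beta$-mixing coefficients of the stationary version are
\[
\beta_{\textnormal{mix}}(n)=\dtv\bigl\{\Law(Y^*_{\le0},Y^*_{\ge n}),\
\Law(Y^*_{\le0})\otimes\Law(Y^*_{\ge n})\bigr\}.
\]

\begin{proposition}\label{prop:erg}
The process $\{(X_t,E_t)\}$ is geometrically ergodic, and its stationary
version is geometrically $\beta$-mixing. Specifically, for all $n\ge0$,
\[
\dtv\{\Law(Y_{>n}),\Law(Y^*_{>0})\}\le\{\Ex V(W_0)+v\}\,\xi^n,
\qquad
\beta_{\textnormal{mix}}(n+1)\le2v\,\xi^n .
\]
\end{proposition}

For fixed initial values, $\Ex V(W_0)$ is finite by \eqref{eq:W}. In
particular, if $p=q=1$ and $(X_0,E_0)=(x,e)$, then
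$\Ex V(W_0)\le e+\kappa x$. The law of $(X_n,E_n)$, $n\ge1$, is then within
$(e+\kappa x+v)\xi^{n-1}$ of the stationary law.

\begin{remark}
The rate $\xi$ cannot be lowered in general. Take $p=q=1$, clusters of size
one, Bernoulli offspring and Poisson imports. By splitting and
\eqref{eq:mean}, $E^0_{n+1}\sim\Pois\{(1-\xi^n)v\}$, and hence
$E^*_t\sim\Pois(v)$. The probabilities of zero differ by at least
$v\exp(-v)\,\xi^n$.
\end{remark}

\subsection{The thinning-based display of CP-INGARCH models}

The next result does not require $\kappa\theta<1$. Its conditions on $b$ and
on the initial $\lambda_s$ are those of \cite{BS}.

\begin{proposition}\label{prop:rep}
Consider model \eqref{eq:ingarch} with $b=1-\sum_j\beta_j>0$ and
$\lambda_s\ge\nu/b$ for $s=1-q,\dots,0$. Set
\begin{equation}\label{eq:par}
\tau=\frac{\nu}{b\theta},\qquad\kappa_i=\frac{\alpha_i}{b\theta},\qquad
\eta_s=\frac{\lambda_s/\theta-\tau}{b}.
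\end{equation}
In Definition \ref{def:model}, take the same $G$, $\beta_j$ and
$X_{1-p},\dots,X_0$. Let the imports be $\Pois(\tau)$ and let the offspring
vectors have independent $\Pois(\kappa_i)$ components. Draw
$E_s\sim\Pois(\eta_s)$, $s=1-q,\dots,0$, independently of each other and of
all $U_t$. Then $\{X_t,t\ge1\}$ is the CP-INGARCH($p,q$) process
\eqref{eq:ingarch}.
\end{proposition}

This contains the three cases treated in \cite{BS}: Poisson $(1,1)$, Poisson
$(p,q)$ and compound Poisson $(1,1)$. Under \eqref{eq:par} we have
$\phi_j=\alpha_j+\beta_j$, $\kappa\theta=\sum_i\alpha_i/b$ and
$\Ex V(W_0)<\infty$, so the three propositions combine as follows.

\begin{corollary}
If in addition $\sum_i\alpha_i+\sum_j\beta_j<1$, the CP-INGARCH($p,q$) counts
converge in total variation to a stationary $\beta$-mixing process. The
distance and the mixing coefficients are $O(\xi^n)$, where
$\sum_j(\alpha_j+\beta_j)\xi^{-j}=1$. The limit has a finite moment of order
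$r\ge1$ whenever $G$ has.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Compared with \cite{BS}, the proofs dispense with the Galton--Watson
embedding, the verification of irreducibility and aperiodicity, the four
theorems from \cite{Heathcote,Lange,Pakes,Meitz}, and all sums over infection
times. They also omit the main steps of the other routes in Section
\ref{sec:related}: the class structure in \cite{Szucs}, the decay estimates
for cohorts and the spectral radius argument in \cite{Kevei}, and the
step-by-step maximal couplings in \cite{Debaly}. The saving comes from the
state \eqref{eq:W}. It is integer-valued and has a smallest value, so the
single identity \eqref{eq:mean} yields existence, uniqueness, the convergence
rate and mixing.

The individual devices are classical, and the contribution lies in reducing
the result to them. Since $\{W_t\}$ is a multitype Galton--Watson process with
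immigration, qualitative versions of Propositions \ref{prop:stat} and
\ref{prop:erg} for general $(p,q)$ could also be drawn from \cite{Szucs}. The
cited works moreover cover settings outside Definition \ref{def:model}, such
as imports with infinite mean \cite{Szucs,Kevei} and covariates
\cite{AF,Debaly}. We have not revisited the autocovariance formulas, the
special properties of INARMA models or the inference methods in \cite{BS}.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AF} A.~Aknouche and C.~Francq. Count and duration time series with
equal conditional stochastic and mean orders. \emph{Econometric Theory}, 37,
2021.
\bibitem{AlOsh} M.~A. Al-Osh and A.~A. Alzaid. First-order integer-valued
autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.}, 8, 1987.
\bibitem{BS} J.~Bracher and B.~Sobolov\'a. A class of count time series models
uniting compound Poisson INAR and INGARCH models. arXiv:2204.12449. Numbering
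and comparisons refer to this text. Journal version: J.~Bracher and
B.~N\v{e}mcov\'a, A unifying class of compound Poisson integer-valued ARMA and
GARCH models, \emph{Scand. J. Stat.}, 2025, doi:10.1111/sjos.12784.
\bibitem{Debaly} Z.~M. Debaly, M.~H. Neumann and L.~Truquet. Mixing properties
of nonstationary multivariate count processes. arXiv:2311.10692.
\bibitem{Eick} S.~G. Eick, W.~A. Massey and W.~Whitt. The physics of the
$M_t/G/\infty$ queue. \emph{Oper. Res.}, 41, 1993.
\bibitem{Ferland} R.~Ferland, A.~Latour and D.~Oraichi. Integer-valued GARCH
process. \emph{J. Time Ser. Anal.}, 27, 2006.
\bibitem{Heathcote} C.~R. Heathcote. Corrections and comments on the paper ``A
branching process allowing immigration''. \emph{J. R. Stat. Soc. B}, 28, 1966.
\bibitem{Kevei} P.~Kevei and P.~Wiandt. Moments of the stationary distribution
of subcritical multitype Galton--Watson processes with immigration.
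arXiv:2002.08848.
\bibitem{Kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford
University Press, 1993.
\bibitem{Kirchner} M.~Kirchner. Hawkes and INAR($\infty$) processes.
arXiv:1509.02007.
\bibitem{Lange} K.~Lange, M.~Boehnke and R.~Carson. Moment computations for
subcritical branching processes. \emph{J. Appl. Probab.}, 18, 1981.
\bibitem{Loynes} R.~M. Loynes. The stability of a queue with non-independent
inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58,
1962.
\bibitem{Lu} Y.~Lu. The predictive distributions of thinning-based count
processes. \emph{Scand. J. Stat.}, 48, 2021.
\bibitem{Meitz} M.~Meitz and P.~Saikkonen. Ergodicity, mixing, and existence
of moments of a class of Markov models with applications to GARCH and ACD
models. \emph{Econometric Theory}, 24, 2008.
\bibitem{Mode} C.~J. Mode. \emph{Multitype Branching Processes: Theory and
Applications}. American Elsevier, 1971.
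\bibitem{Neumann} M.~H. Neumann. Absolute regularity and ergodicity of Poisson
count processes. \emph{Bernoulli}, 17, 2011.
\bibitem{Pakes} A.~G. Pakes. Branching processes with immigration.
\emph{J. Appl. Probab.}, 8, 1971.
\bibitem{Szucs} G.~Sz\H{u}cs. Ergodic properties of subcritical multitype
Galton--Watson processes. arXiv:1402.5539.
\bibitem{Whitehouse} M.~Whitehouse, N.~Whiteley and L.~Rimella. Consistent and
fast inference in compartmental models of epidemics using Poisson approximate
likelihoods. \emph{J. R. Stat. Soc. B}, 85, 2023.
\end{thebibliography}
}

\newpage
\begin{center}{\LARGE Supplementary material}\end{center}
\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for Section \ref{sec:main}}
\label{sec:proofs}

\subsection{Comparison with the empty start, Lemma \ref{lem:key}}

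By \eqref{eq:X} and \eqref{eq:rec},
\[
\Ex(W_{t,j}\mid W_{t-1}=w)=w_{j+1}+\phi_jw_1+\kappa_j\theta\tau .
\]
Multiply by $\xi^{1-j}$ and sum over $j$. The three terms give
$\xi\{V(w)-w_1\}$, $\xi w_1$ and $(1-\xi)v$. Thus
$\Ex\{V(W_t)\mid W_{t-1}\}=\xi V(W_{t-1})+(1-\xi)v$, and iteration gives
\eqref{eq:mean}.

By monotonicity, $W_n^w\ge W_n^0$. Both vectors have integer entries, and the
weights in $V$ are at least one. Hence
\[
\Pr(W_n^w\ne W_n^0)\le\Ex\{V(W_n^w)-V(W_n^0)\}=\xi^nV(w).
\]
If $W^w_n=W^0_n$, then $Y^w_{>n}=Y^0_{>n}$. Conditioning on $W_0$ gives
\eqref{eq:couple}. \qed

\subsection{Stationary distribution and moments, Proposition \ref{prop:stat}}

\paragraph{Existence.}
Start the recursion \eqref{eq:X}, \eqref{eq:rec} from state $0$ at time
$s\in\mathbb Z$, and let $W^{[s]}_t$ be its state at time $t\ge s$. Since
$W^{[s-1]}_s\ge0=W^{[s]}_s$, monotonicity shows that $W^{[s]}_t$ increases to
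a limit $W^*_t$ as $s\to-\infty$. As $W_t^{[s]}$ has the law of $W^0_{t-s}$,
equation \eqref{eq:mean} and monotone convergence give $\Ex V(W^*_t)=v$.

The limits are therefore almost surely finite. A convergent integer sequence
is eventually constant, so $\{W^*_t\}$ satisfies the recursion. Both $W^*_t$
and the resulting $Y^*_t$ are fixed measurable functions of
$(U_t,U_{t-1},\dots)$. Hence they are strictly stationary, and $W_0^*$ is an
initialization. Applied to it, \eqref{eq:couple} gives
\begin{equation}\label{eq:star}
\Pr(Y^*_{>n}\ne Y^0_{>n})\le v\,\xi^n .
\end{equation}

\paragraph{Convergence and uniqueness.}
Since $\Law(Y^*_{>n})=\Law(Y^*_{>0})$, adding \eqref{eq:couple} and
\eqref{eq:star} yields
\begin{equation}\label{eq:tv}
\dtv\{\Law(Y_{>n}),\Law(Y^*_{>0})\}\le\Ex\min\{1,\xi^nV(W_0)\}+v\,\xi^n .
\end{equation}
The right side tends to zero by bounded convergence. If $\{Y_t\}$ is
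stationary, the left side does not depend on $n$ and so equals zero.

\paragraph{Moments.}
We first bound the norm of a random sum.

\begin{lemma}\label{lem:norm}
Let $r\ge1$, $a>1$ and $S_n=Z_1+\dots+Z_n$, where the $Z_k\ge0$ are i.i.d.\
with mean $\mu$ and $\|Z_1\|_r<\infty$. There is a $C<\infty$ such that
$\|S_N\|_r\le a\mu\|N\|_r+C$ for every count $N$ independent of $(Z_k)$.
\end{lemma}

\begin{proof}
We may assume $\mu>0$. Write $Z_k=\min(Z_k,K)+(Z_k-K)^+$. Apply the law of
large numbers and bounded convergence to the first part, and Minkowski's
inequality to the second. This gives
$\limsup_n\|S_n\|_r/n\le\mu+\|(Z_1-K)^+\|_r$, and the last term vanishes as
$K\to\infty$. So for some $C$ we have $\|S_n\|_r\le a\mu n+C$ for all $n$.
Conditioning on $N$ gives $\|S_N\|_r\le\|a\mu N+C\|_r\le a\mu\|N\|_r+C$.
\end{proof}

Choose $a>1$ with $\gamma:=a^3\sum_j\phi_j<1$. The process $Y^0$ satisfies
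\eqref{eq:X}--\eqref{eq:E} with $X^0_t=E^0_t=0$ for $t\le0$. Each operator
there sums a sequence that is independent of its argument. Lemma
\ref{lem:norm} and Minkowski's inequality thus give constants $C_1,C_2$, free
of $t$, with
\[
\|X^0_t\|_r\le a^2\theta b\,\|E^0_t\|_r+C_1
\qquad\text{and hence}\qquad
\|E^0_t\|_r\le a^3\sum_{j=1}^m\phi_j\|E^0_{t-j}\|_r+C_2 .
\]
By induction $\|E^0_t\|_r\le C_2/(1-\gamma)$ for all $t$, so $\|X^0_t\|_r$ is
bounded too. As $Y^0_t$ converges in law to $Y^*_0$, Fatou's lemma carries
both bounds over to the stationary version. \qed

\subsection{Geometric ergodicity and mixing, Proposition \ref{prop:erg}}

The first bound follows from \eqref{eq:tv}. For the second, $Y^*_{\le0}$ is a
function of $(U_t)_{t\le0}$ and $Y^0_{>n}$ is a function of $(U_t)_{t\ge1}$.
Therefore
\[
\Law(Y^*_{\le0},Y^0_{>n})=\Law(Y^*_{\le0})\otimes\Law(Y^0_{>n}).
\]
By \eqref{eq:star}, replacing $Y^0_{>n}$ with $Y^*_{>n}$ moves each side by at
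most $v\xi^n$ in total variation. Hence
$\beta_{\textnormal{mix}}(n+1)\le2v\xi^n$. \qed

\subsection{Representation of CP-INGARCH models, Proposition \ref{prop:rep}}

Let $\{X_t\}$ be the GINARMA process of the proposition. For $t\ge1$, define
$\lambda_t$ from it by the recursion in \eqref{eq:ingarch}, and define
$\eta_t$ by $\lambda_t/\theta=b\eta_t+\tau$. By \eqref{eq:par}, that recursion
becomes
\[
\eta_t=\sum_{j=1}^m(\beta_j\eta_{t-j}+\kappa_jX_{t-j}),
\]
which is \eqref{eq:E} with products in place of thinnings. As in
\eqref{eq:W}--\eqref{eq:rec}, the $\mathcal F_t$-measurable quantities
$\omega_{t,j}=\sum_{i=j}^m(\beta_i\eta_{t+j-i}+\kappa_iX_{t+j-i})$, with
$\omega_{t,m+1}=0$, satisfy
\begin{equation}\label{eq:omega}
\eta_t=\omega_{t-1,1},\qquad
\omega_{t,j}=\omega_{t-1,j+1}+\beta_j\eta_t+\kappa_jX_t .
\end{equation}
We show by induction that, \emph{given $\mathcal F_t$, the $W_{t,j}$,
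$j=1,\dots,m$, are independent $\Pois(\omega_{t,j})$ variables.}

For $t=0$, splitting shows that the thinnings $\beta_i\circ E_s$ and
$\kappa_i\bullet X_s$ of the initial values are independent Poisson variables
with means $\beta_i\eta_s$ and $\kappa_iX_s$. Each occurs in at most one
$W_{0,j}$, so the claim holds.

Assume it for $t-1$ and condition on $\mathcal F_{t-1}$. Split
$E_t=W_{t-1,1}\sim\Pois(\eta_t)$. It follows that the $m+1$ variables
\begin{align*}
N_t&:=b\circ E_t+\varepsilon_t\sim\Pois(\lambda_t/\theta),\\
R_j&:=W_{t-1,j+1}+\beta_j\circ E_t\sim\Pois(\omega_{t-1,j+1}+\beta_j\eta_t),
\qquad j=1,\dots,m,
\end{align*}
are independent. So $X_t=\theta*N_t$ is independent of $R=(R_1,\dots,R_m)$,
and conditioning also on $X_t$ leaves the law of $R$ unchanged. Given
$\mathcal F_t$, the offspring $\kappa_j\bullet X_t\sim\Pois(\kappa_jX_t)$ are
independent of each other and of $R$. Since $W_{t,j}=R_j+\kappa_j\bullet X_t$,
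equation \eqref{eq:omega} gives the claim for $t$.

The induction step has also shown, for every $t\ge1$, that $X_t$ given
$\mathcal F_{t-1}$ has the law prescribed in \eqref{eq:ingarch}. These
conditional laws determine the law of the process. \qed

\end{document}
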